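# DyNe Sampler: Coordinated neighborhood sampling in fully dynamic graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete node embeddings represent each node by coordinated samples from its $k$-hop neighborhood. They can be computed in near-linear time, but a single edge update can alter the neighborhoods of almost all nodes. We present DyNe Sampler, an algorithm for **Dy**namic **Ne**ighborhood **Sam**pling. It stores for every node of an undirected graph a coordinated $L_1$ sample from the node's $k$-step random walk distribution. Two nodes receive the same label with probability equal to their weighted Jaccard similarity, up to a factor $1\pm\varepsilon$ and a negligible additive term. Every edge insertion or deletion takes expected time $\tilde O(k^{3/2}/\varepsilon^2)$, with no assumption on the degrees or on the order of the updates. We also show that the objective cannot be changed. Polynomial update time is necessary for $L_p$ sampling with any $p\neq1$, for sampling by unnormalized walk counts, and for directed graphs.

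## 1 Introduction

Node embeddings turn a graph into fixed size vectors for tasks such as classification and link prediction. In a *discrete* embedding [1, 2, 3], each coordinate is a node or an attribute sampled from the local neighborhood. The samples are *coordinated*: nodes with similar neighborhoods are likely to receive the same one. Kutzkov's LoNe Sampler [1] formulates this as $L_p$ sampling from all rows of a matrix power that is never generated. It spends time $O(mk\log n)$ per coordinate on a graph with $n$ nodes and $m$ edges.

The networks to which these embeddings are applied change constantly, and propagated sketches are hard to repair. As an example, let a hub gain one neighbor. This changes the 2-hop neighborhood of every node adjacent to the hub, and the 3-hop neighborhood of every node adjacent to those. Most of these nodes should keep their samples. The difficulty is to find the few that should not, without visiting the others.

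Independent random walks are easy to repair, but they are not coordinated. If two nodes have the same distribution, spread evenly over a million nodes, their walks end in the same place once in a million trials. Our goal is to have coordination and cheap updates together.

The contributions of the paper are the following:

- **Polylogarithmic update time.** We maintain coordinated samples for all nodes in expected time $\tilde O(k^{3/2}/\varepsilon^2)$ per insertion or deletion (Theorems 1 and 2). The bound holds for each single update. The samples are stored explicitly, and their distribution depends only on the current graph, so errors do not accumulate. We know of no earlier multi-hop coordinated sampler with polylogarithmic update time on general fully dynamic graphs, even for $k=2$.

- **A dichotomy.** In a static graph, sketching handles every $p\in[0,2]$. We prove that in a dynamic graph $p=1$ is the only exponent that admits subpolynomial update time at every constant depth (Theorem 4). This is unconditional when the samples are stored explicitly. It holds under the OMv conjecture when they are computed on demand. For $p=1$, explicit samples require update time $\Omega(k)$ (Theorem 3).

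**Organization of the paper.** Section 2 defines the problem and outlines the approach. Section 3 presents and analyzes the algorithm. Section 4 contains the lower bounds. Section 5 discusses related work, and Section 6 concludes.

## 2 Notation and overview of techniques

The graph $G=(V,E)$ is simple and undirected. The set $V$ of $n$ nodes is fixed, and $m$ is the current number of edges. Let $N[u]$ consist of $u$ and its neighbors, and let $d_u=|N[u]|$. The pairs $(u,v)$ with $v\in N[u]$ are the *arcs* out of $u$, and $(u,u)$ is the *loop*. The *volume* of a set of nodes is the sum of their $d_u$. We write $y=a\pm b$ for $|y-a|\le b$. Arithmetic on reals, including logarithms and drawing a uniform real, takes unit time.

**Neighborhood vectors.** Let $P$ be the transition matrix of the walk that follows a uniformly random arc. The kernel $h_t(u,v)=P^t(u,v)/d_v$ is symmetric in $u$ and $v$. Consequently

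$$\sum_{x\in V}d_xP^t(x,v)=d_v. \tag{1}$$

Fix $k\ge1$ and weights $\lambda_0,\dots,\lambda_k\ge0$ with sum 1. The neighborhood vector of $u$ is

$$\mathbf f_u[x]=\sum_{j=0}^k\lambda_jP^j(u,x).$$

This covers the $k$-step distribution, the average over all depths up to $k$, and truncated personalized PageRank. In [1] the vectors are instead the rows of $M_k=\sum_{i\le k}A^i$, where $A$ is the adjacency matrix. Theorem 4 shows that normalizing by degrees is necessary for fast updates.

**$L_p$ sampling and similarity.** The $L_p$ distribution of a nonnegative vector $\mathbf g$ gives $x$ probability proportional to $\mathbf g[x]^p$, with $0^0=0$. The *overlap* and the *weighted Jaccard similarity* of two nodes are

$$S(u,v)=\sum_x\min(\mathbf f_u[x],\mathbf f_v[x]),\qquad J(u,v)=\frac{\sum_x\min(\mathbf f_u[x],\mathbf f_v[x])}{\sum_x\max(\mathbf f_u[x],\mathbf f_v[x])}=\frac{S(u,v)}{2-S(u,v)}.$$

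**Coordination by thresholds.** The following scheme is classical [4, 5, 6]. Draw a shared collection of *seeds* $(x,\theta,\rho)$, each with a random node $x$, threshold $\theta$ and rank $\rho$. Node $u$ *accepts* a seed if $\theta\le\mathbf f_u[x]$. Its *label* $\ell_u$ is the accepted seed of smallest rank, and its *sample* $s_u$ is the node of that seed. Then $s_u$ has distribution $\mathbf f_u$, and $\Pr[\ell_u=\ell_v]=J(u,v)$.

**Work objective.** We want to keep an array of labels and samples with approximately these two properties while edges are inserted and deleted. The update sequence is arbitrary but *oblivious*, that is, independent of our random choices. The parameters $\varepsilon,\delta\in(0,1/2)$ bound the relative and the additive error. The notation $\tilde O$ hides factors polylogarithmic in $nk/(\varepsilon\delta)$.

> **Algorithm 1.** The overall structure of DyNe Sampler, for one coordinate.
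>
> 1. Draw the seeds. They never change.
> 2. From each seed $(x,\theta,\rho)$, send out branching random walks whose number is proportional to $d_x/\theta$.
> 3. A walk that ends at $u$ casts a vote there for its seed with probability $1/d_u$.
> 4. Each node accepts the seeds with at least $R$ votes and keeps the one of smallest rank.
> 5. After an edge update, redraw only the affected parts of the walks and adjust the votes.

## 3 DyNe Sampler

The votes stand in for the test $\theta\le\mathbf f_u[x]$, whose right side we cannot afford to maintain. Two issues arise.

i) A seed with a small threshold sends out very many walks. But such seeds are rare, and $\int d\theta/\theta$ is only logarithmic. Averaged over the seeds, the walks start in proportion to the degrees. By (1), every arc then carries the same expected load, whichever edge is updated.

ii) With ordinary walks, an update affects $\tilde O(k/\varepsilon^2)$ walks, each of length $k$. We reduce this cost by using fewer walks and splitting them as they approach their end.

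Let $\omega_t$ be the largest power of two that is at most $\sqrt{t+1}$. Thus $\omega_0=1$ and $\omega_t/\omega_{t-1}\in\{1,2\}$. We set

$$\theta_0=\frac{\varepsilon\delta}{100n},\quad L=\ln\frac1{\theta_0},\quad T=2L,\quad \eta=\frac{\varepsilon}{100\sqrt L},\quad \sigma=1+3\log_2\omega_k,\quad R=\frac{\sigma}{\eta^2}.$$

The seeds are the points of a Poisson process of unit intensity on $V\times[\theta_0,1]\times[0,T]$. Each node carries fewer than $T$ seeds in expectation.

### 3.1 Branching walks

A *particle* has a position in $V$ and a *level* in $\{0,\dots,k\}$. A *move* of a particle is an independent, uniformly random arc out of its position.

- A particle of level $t\ge1$ makes $\omega_t/\omega_{t-1}$ moves. Each creates a particle of level $t-1$ at the head of the arc.
- A particle of level 0 makes one move. If this move is the loop, the particle *votes* at its position.

The descendants of a particle form a tree whose shape depends only on its level $t$. The tree has $\omega_t/\omega_i$ particles of level $i$, so its size is

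$$\sum_{i=0}^t\frac{\omega_t}{\omega_i}\le\omega_t\sum_{i=0}^t\frac{2}{\sqrt{i+1}}\le4\omega_t\sqrt{t+1}. \tag{2}$$

For each seed $\xi=(x,\theta,\rho)$, each arc out of $x$, and each level $j$, we place at $x$ an independent Poisson number of *root* particles of level $j$, with mean $R\lambda_j/(\theta\omega_j)$. We say that the arc *owns* these roots. Ownership is only bookkeeping and does not influence the moves. The trees of all roots form the *forest*. Let $Z_\xi(u)$ be the number of votes at $u$ in the trees of $\xi$. Node $u$ accepts $\xi$ if $Z_\xi(u)\ge R$.

There is one exception. Call a connected component *small* if its volume is less than $\sqrt{k+1}$. For its nodes we take $Z_\xi(u)$ from an independent *auxiliary forest*, built in the same way from the same seeds but with every $\omega_t$ replaced by 1. The main forest is still maintained in all components.

Late splitting is safe because a walk with $t$ steps left will spread over volume $\Omega(\sqrt t)$. Bounds of this kind are standard, see for example [7]. We prove the form that we need.

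**Lemma 1.** *If $x$ and $y$ lie in a component of volume at least $\sqrt{t+1}$, then $h_t(x,y)\le6/\sqrt{t+1}$.*

**Proof:** Work in this component. Let $\psi_i$ be eigenvectors of $P$ with eigenvalues $\mu_i\in[-1,1]$, orthonormal for $\langle\phi,\psi\rangle=\sum_vd_v\phi(v)\psi(v)$. Then $h_t(x,y)=\sum_i\mu_i^t\psi_i(x)\psi_i(y)$.

Put $s=\lfloor t/2\rfloor$ and $q=\sqrt{t+1}$. By Cauchy–Schwarz, $h_t(x,y)^2\le h_{2s}(x,x)h_{2s}(y,y)$. It therefore suffices to show, for every $x$, that $\phi=h_{2s}(x,\cdot)+h_{2s+1}(x,\cdot)$ satisfies $\phi(x)\le6/q$.

We have $\phi(x)=\sum_i(1+\mu_i)\mu_i^{2s}\psi_i(x)^2$. Since $(1-z)z^s\le1/(s+1)$ on $[0,1]$,

$$\sum_{\{v,w\}\in E}(\phi(v)-\phi(w))^2=\langle\phi,(I-P)\phi\rangle=\sum_i(1-\mu_i^2)\mu_i^{2s}\,(1+\mu_i)\mu_i^{2s}\psi_i(x)^2\le\frac{\phi(x)}{s+1}.$$

The nodes within distance $q$ of $x$ either form the whole component or number more than $q$. In both cases their volume is at least $q$. As $\sum_vd_v\phi(v)=2$, one of them has $\phi(v)\le2/q$. Cauchy–Schwarz along a shortest path from $x$ to $v$ gives

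$$\phi(x)\le\frac2q+\sqrt{\frac{q\,\phi(x)}{s+1}}\le\frac2q+\frac{\phi(x)}2+\frac{q}{2(s+1)}.$$

Since $s+1\ge q^2/2$, we obtain $\phi(x)\le6/q$. $\Box$

**Lemma 2.** *For every given seed $\xi=(x,\theta,\rho)$ and every node $u$,*

$$\mathbb E[Z_\xi(u)]=\frac{R\,\mathbf f_u[x]}{\theta},\qquad \mathrm{Var}[Z_\xi(u)]\le\sigma\,\mathbb E[Z_\xi(u)].$$

**Proof:** Suppose first that the component of $u$ is not small. Let $Y$ be the number of votes at $u$ in the tree of a particle of level $t$ at $v$. Write $a_t(v)=\mathbb E[Y]$ and $b_t(v)=\mathbb E[Y(Y-1)]$. The tree has $\omega_t$ particles of level 0, and each votes at $u$ with probability $h_t(v,u)$. By Lemma 1,

$$a_t(v)=\omega_th_t(v,u)\le6.$$

Summing over the roots and using the symmetry of $h_j$, we get

$$\mathbb E[Z_\xi(u)]=\sum_j\frac{d_xR\lambda_j}{\theta\omega_j}\,\omega_jh_j(x,u)=\frac R\theta\sum_j\lambda_jP^j(u,x).$$

For the variance, note that $b_0=0$. If level $t$ makes one move, then $a_t=Pa_{t-1}$ and $b_t=Pb_{t-1}$. If it makes two, then $Y$ is a sum of two independent, identically distributed variables. In that case $a_t=2Pa_{t-1}$ and, entrywise,

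$$b_t=2Pb_{t-1}+2(Pa_{t-1})^2=2Pb_{t-1}+a_t^2/2\le2Pb_{t-1}+3a_t.$$

Induction gives $b_t\le3(\log_2\omega_t)\,a_t$, and hence $\mathbb E[Y^2]\le\sigma\mathbb E[Y]$. A sum of a Poisson($\nu$) number of independent copies of $Y$ has mean $\nu\mathbb E[Y]$ and variance $\nu\mathbb E[Y^2]$. The variable $Z_\xi(u)$ is a sum of independent variables of this form, which proves the bound.

In an auxiliary forest the mean is computed in the same way. There $Y\in\{0,1\}$, so the variance equals the mean. $\Box$

### 3.2 Coordinated $L_1$ sampling

As in the classical scheme, $\ell_u$ is the accepted seed of smallest rank and $s_u$ is its node. If $u$ accepts no seed, we set $s_u=u$ and give $u$ a label that no other node uses. The next proof shows that the thresholds on which the votes disagree with the exact test have small measure *relative to* $\mathbf f_u[x]$.

**Theorem 1.** *For every graph and all nodes $u,v,x$,*

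$$\Pr[s_u=x]=(1\pm\varepsilon)\,\mathbf f_u[x]\pm\frac\delta n,\qquad \Pr[\ell_u=\ell_v]=(1\pm\varepsilon)\,J(u,v)\pm\delta.$$

**Proof:** Consider a seed $(x,\theta,\rho)$ and put $f=\mathbf f_u[x]$. If $f=0$, then $u$ never accepts it. Otherwise, by Lemma 2 and Chebyshev's inequality, the decision of $u$ differs from the test $\theta\le f$ with probability at most

$$\pi_f(\theta)=\min\Big\{1,\ \frac{\eta^2f\theta}{(f-\theta)^2}\Big\}.$$

We integrate separately over $|\theta-f|\le\eta f$ and over the two sides of this interval:

$$\int_0^1\pi_f(\theta)\,d\theta\le2\eta f+\int_{\eta f}^\infty\frac{\eta^2f^2}{y^2}\,dy+\int_{\eta f}^1\frac{\eta^2f(f+y)}{y^2}\,dy\le4\eta f+\eta^2f\ln\frac1{\eta f}.$$

For every $y>0$ we have $y\ln(1/y)=yL+y\ln(\theta_0/y)\le yL+\theta_0$. With $y=\eta f$, the integral is therefore at most $(4\eta+\eta^2L)f+\theta_0\le\varepsilon f/20+\theta_0$.

Let $\alpha_u(x)$ be the probability that $u$ accepts a seed at $x$, integrated over $\theta\in[\theta_0,1]$. The missing thresholds below $\theta_0$ cost at most another $\theta_0$. Hence

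$$\alpha_u(x)=\mathbf f_u[x]\pm e(\mathbf f_u[x]),\qquad\text{where } e(f)=\varepsilon f/20+2\theta_0. \tag{3}$$

Let $u\neq v$, and define $\alpha_{uv}(x)$ in the same way for the event that both nodes accept. Now put $f=\min(\mathbf f_u[x],\mathbf f_v[x])$. By (3), $\alpha_{uv}(x)\le f+e(f)$. For a fixed $\theta<f$, the function $g\mapsto g/(g-\theta)^2$ decreases on $[f,\infty)$. So each of the two nodes rejects with probability at most $\pi_f(\theta)$. A union bound, integrated over $\theta\in[\theta_0,f]$, gives the lower estimate in

$$\alpha_{uv}(x)=f\pm2e(f). \tag{4}$$

Let $\alpha_u$ and $\alpha_{uv}$ denote the sums of these quantities over $x$, and write $S=S(u,v)$. From (3), (4) and $n\theta_0=\varepsilon\delta/100$ we obtain

$$\alpha_u=1\pm0.06\varepsilon,\qquad \alpha_{uv}=(1\pm0.1\varepsilon)S\pm4n\theta_0,$$

$$\gamma:=\alpha_u+\alpha_v-\alpha_{uv}=(1\pm0.24\varepsilon)(2-S).$$

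Given the seeds, the trees of different seeds are independent, and their distribution does not depend on the ranks. By the marking theorem for Poisson processes, the ranks of the seeds at $x$ accepted by $u$ form a Poisson process of rate $\alpha_u(x)$ on $[0,T]$, independently for different $x$. So $u$ selects a seed at $x$ with probability $(1-e^{-T\alpha_u})\,\alpha_u(x)/\alpha_u$. It selects no seed with probability $e^{-T\alpha_u}\le\theta_0$. With (3), this proves the first claim.

The labels of $u$ and $v$ agree exactly when the first seed accepted by at least one of them is accepted by both. By the same argument this has probability $(1-e^{-T\gamma})\,\alpha_{uv}/\gamma$. Since $e^{-T\gamma}\le\theta_0$, the second claim follows. $\Box$

### 3.3 Edge insertions and deletions

An update changes the distribution of a move only at the two endpoints of the edge. At an endpoint $a$ the change is at most $1/d_a$ in total variation. We redirect that fraction of the moves, as is done for ordinary walks in [8, 9].

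> **Algorithm 2.** Inserting or deleting the edge $\{a,b\}$. Degrees refer to the old graph.
>
> 1. For a deletion, remove the trees whose roots are owned by $(a,b)$ or $(b,a)$. Mark every remaining move that uses one of these arcs.
> 2. For an insertion, mark each move out of $a$ independently with probability $1/(d_a+1)$, and each move out of $b$ with probability $1/(d_b+1)$.
> 3. Redirect every marked move that has no marked move above it. For an insertion, send it along the new edge. For a deletion, send it along a uniformly random remaining arc. Regrow everything below it in the new graph.
> 4. For an insertion, draw the roots owned by the two new arcs and grow their trees in the new graph.
> 5. If $a$ or $b$ now lies in a small component, draw a new auxiliary forest for that component.
> 6. Adjust the vote counts, labels and samples.

**Theorem 2.** *For every oblivious update sequence, the labels and samples after each update have the same joint distribution as those built from scratch on the current graph. In particular, they satisfy Theorem 1. Each update takes expected time $\tilde O(k^{3/2}/\varepsilon^2)$, and a label or sample can be read in constant time. The expected space is $\tilde O((n+m)\sqrt k/\varepsilon^2+k)$, and initialization takes expected time $\tilde O((n+m)k/\varepsilon^2)$.*

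**Proof:** *Distribution.* Fix the seeds and assume that the forest has the correct distribution before the update. The roots owned by different arcs are independent, so steps 1 and 4 produce the correct distribution of roots.

The shape of each tree is fixed. Reveal its moves from the top down, exposing for each move its old arc, its mark and its new arc. A move below a marked move is drawn afresh in the new graph. Any other move starts at the same node $v$ as before, and its old arc is uniform given everything revealed so far. There are three cases.

- If $v\notin\{a,b\}$, nothing changes.
- If $v$ is an endpoint of an inserted edge, the move takes the new arc with probability $1/(d_v+1)$. It takes each old arc with probability $\frac1{d_v}\cdot\frac{d_v}{d_v+1}=\frac1{d_v+1}$.
- If $v$ is an endpoint of a deleted edge, it takes each remaining arc with probability $\frac1{d_v}+\frac1{d_v(d_v-1)}=\frac1{d_v-1}$.

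Thus every move is conditionally uniform in the new graph. A component that contains neither $a$ nor $b$ is unchanged, so its auxiliary forest, if it has one, is still correctly distributed. The other auxiliary forests are redrawn.

*Number of affected particles.* We now average over the seeds, which are independent of the graph. Let

$$\Lambda=TR\int_{\theta_0}^1\frac{d\theta}\theta=TRL=O\big(\varepsilon^{-2}L^3\log(k+1)\big).$$

Every arc owns $\Lambda\lambda_j/\omega_j$ roots of level $j$ in expectation. By (1), the expected number of particles of level $t$ at a node $v$ is

$$\sum_{j\ge t}\sum_{x\in V}d_x\frac{\Lambda\lambda_j}{\omega_j}\cdot\frac{\omega_j}{\omega_t}\,P^{j-t}(x,v)\le\frac{\Lambda d_v}{\omega_t}. \tag{5}$$

A particle at $a$ has a marked move with probability at most $2/d_a$. By (2) and (5), the trees of all such particles have expected total size at most

$$\sum_{t=0}^k\frac{\Lambda d_a}{\omega_t}\cdot\frac2{d_a}\cdot4\omega_t\sqrt{t+1}\le8\Lambda(k+1)^{3/2}.$$

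The same holds at $b$, and a regrown subtree has the size of the one it replaces. By (2), the trees owned by one arc have expected total size at most $4\Lambda\sqrt{k+1}$. The auxiliary forest of a small component has expected size at most $\sqrt{k+1}\cdot\Lambda(k+1)$. Altogether an update touches $O(\Lambda k^{3/2})$ particles in expectation.

*Implementation.* Each node keeps its arcs and its outgoing moves in resizable arrays with constant-time insertion, deletion and indexing. Each arc keeps lists of the moves that use it and of the roots that it owns. The marks in step 2 are generated by geometric jumps through the array, in time proportional to one plus their number. We bucket the marked moves by level, process them from the top, and skip those already destroyed.

For step 4 we scan the seeds at $a$ and $b$, draw the number of new roots for each, and draw their levels from a precomputed table. Before and after the update, a search stopped after $O(\sqrt k)$ arcs decides whether $a$ or $b$ lies in a small component. It also lists the nodes that switch between the main and the auxiliary forest. Auxiliary walks are generated one at a time, and only the resulting labels are kept.

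Each node stores its nonzero vote counts and its accepted seeds in balanced search trees ordered by rank. Adding or removing a vote, including the change of label, costs $O(\log(2+B))$, where $B$ is the total number of seeds. Conditioned on $B$, the seeds are independent and uniform, so the expectations above are multiplied by $B/\mathbb E[B]$. Since $B$ is Poisson with mean at most $nT$, we have $\mathbb E[B\log(2+B)]=O(\mathbb E[B]\log(nT))$. The expected update time is therefore $O(\Lambda k^{3/2}\log(nT))$.

Summing (5) over $v$ and $t$ gives the space bound, with $O(k)$ more for the tables. Initialization builds the main forest and the auxiliary forests. The latter have expected total size $O((n+m)\Lambda k)$. $\Box$

### Discussion

*The similarity measure.* Theorem 2 of [1] states the overlap of the normalized vectors as the collision probability. A sampler that always returns a node cannot attain this in general. Take three pairwise nonadjacent nodes, give each pair its own $q$ common neighbors, and use the one-step distributions. Each overlap tends to $1/2$ as $q$ grows. No node lies in all three neighborhoods, so the three collision events are disjoint, and one has probability at most $1/3$. This is the limit of $J$. More generally, $J$ is the best worst-case guarantee [10]. No information is lost, since $S=2J/(1+J)$.

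*Full embeddings.* Independent copies of the algorithm give the coordinates of an embedding. Take $\delta=\varepsilon$ and $O(\varepsilon^{-2}\log n)$ copies. By Hoeffding's inequality, with high probability the fraction of equal labels is $J(u,v)\pm O(\varepsilon)$ for all pairs throughout polynomially many updates. The algorithm reports every label that changes. The scores of a fixed linear model on the labels can therefore be kept current for all nodes within the same time bound.

*Node attributes.* Suppose each node $x$ has a fixed distribution $\Phi(x,\cdot)$ over attributes. Place the seeds on attributes, and let $n$ in $\theta_0$ be the number of attributes. For a seed $(c,\theta,\rho)$, let every arc out of every node $x$ own roots of level $j$ with mean $R\lambda_j\Phi(x,c)/(\theta\omega_j)$. Lemma 2 then holds with $(\mathbf f_u\Phi)[c]$ in place of $\mathbf f_u[x]$, and the expected number of roots per arc is unchanged. Each node draws the seeds of its new roots from a table prepared at initialization. The sampling guarantee and the update time carry over.

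## 4 Lower bounds for dynamic sampling

In this section a *sampler* only has to produce, for each node, a sample within total variation distance $1/10$ of the target distribution. No coordination is required. It is *explicit* if it stores all samples in an array. The number of samples that change is then a lower bound on its update time.

**Theorem 3.** *For $k\ge100$, an explicit $L_1$ sampler for the rows of $P^k$ needs expected amortized update time $\Omega(k)$ on graphs with $O(k)$ nodes. On directed graphs it needs $\Omega(n)$ already for $k=2$.*

**Proof:** Take a star with center $a$ and $q=\lfloor k/50\rfloor$ leaves, and a star with center $b$ and $10k$ leaves. Repeatedly insert and delete $\{a,b\}$.

When the edge is present, a leaf of $a$ reaches $a$ in 2 steps in expectation. The expected time $\tau$ from $a$ to $b$ satisfies $\tau=1+(\tau+q(2+\tau))/(q+2)$, so $\tau=3q+2$. Since $3q+4\le k/10$, a walk from a leaf of $a$ reaches $b$ within $k$ steps with probability at least $0.9$. It crosses back with probability at most $k/(10k)=0.1$. So it ends in the second star with probability at least $0.8$. Without the edge this probability is 0. Each of the $q$ samples thus changes with probability at least $0.6$ in every update.

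In the directed case, let $n-2$ nodes point to $a$, and toggle an edge from $a$ to $b$. For each of these nodes $P^2(u,b)$ alternates between $1/4$ and 0. Its sample changes with probability at least $1/20$. $\Box$

For other objectives, one edge can decide the samples of many nodes even though walks rarely cross it. If $p<1$, a little probability dominates when it is spread widely. If $p>1$, it dominates when it is concentrated.

To cover samplers that answer queries on demand, we use the *online matrix-vector (OMv) conjecture* [11]. An algorithm is given a Boolean $q\times q$ matrix $B$. It then receives $q$ Boolean vectors $y$ and must output each Boolean product $By$ before it sees the next vector. The conjecture states that for no constant $c>0$ can this be done in total time $O(q^{3-c})$ with error probability at most $1/3$. It is shown in [11] that allowing polynomial preprocessing of $B$ gives an equivalent conjecture.

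**Theorem 4.** *Fix $p\ge0$ and consider $L_p$ sampling in undirected graphs from the rows of*

- *(a) $P^3$, if $p<1$;*
- *(b) $P^4$, if $p>1$;*
- *(c) $M_3=I+A+A^2+A^3$, for any $p$.*

*In each case there is a constant $c=c(p)>0$ such that an explicit sampler needs expected amortized update time $\Omega(n^c)$. Under the OMv conjecture, no sampler with polynomial preprocessing has both expected amortized update time and query time $O(n^c)$.*

**Proof:** Take node sets $U$ and $W$ of size $q$, joined according to $B$, and a further node $z$. Encode a vector $y$ by joining $z$ to the nodes $w\in W$ with $y_w=1$. Call $u\in U$ *positive* if $(By)_u=1$, and *negative* otherwise. In this graph a positive node is at distance 2 from $z$, and a negative node is at distance at least 4.

In each case we add a fixed gadget of size polynomial in $q$ and specify a set $X$. As $q\to\infty$, the $L_p$ distribution of $u$ will give $X$ probability $1-o(1)$ if $u$ is positive, and $o(1)$ if $u$ is negative.

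*Case (a).* Attach a set $X$ of $D=\lceil q^{4/(1-p)}\rceil$ leaves to $z$. A negative node cannot reach $X$ in three steps. A positive node reaches each leaf with probability at least $1/(6q^2D)$, for $q\ge2$. The $p$-th powers on $X$ then sum to at least $D^{1-p}/(6q^2)^p\ge q^2/6$. The other $2q+1$ nodes contribute at most 1 each.

*Case (c).* Use the same gadget with $D=\lceil q^{2p+2}\rceil$. Again a negative node cannot reach $X$. For a positive node, $X$ contributes at least $D$. A walk of length at most 3 from $u$ can visit a leaf only at its last step. So every entry outside $X$ is $O(q^2)$, and these entries contribute $O(q^{2p+1})$ in total.

*Case (b).* Let $\beta=1-1/p$, fix an integer $C>\max(4/\beta,p)$, and put $D=q^C$ and $H=\lceil D^{3/\beta}\rceil$. Add a clique $K$ on $H$ nodes, and join $D$ of them to all of $U\cup W$. Let $X=V\setminus K$.

A step from $U\cup W$ avoids $K$ with probability $O(q/D)$. A step from $K$ leaves $K$ with probability $O(q/H)$. The latter is $o(D^{-3})$, because $H\ge D^{3+3/(p-1)}\ge D^3q^3$. Note also that $H^{-\beta}=\Theta(D^{-3})$.

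Let $u$ be negative. A walk from $u$ that avoids $K$ makes all four steps from $U\cup W$. So the row of $u$ has mass $O(q^4/D^4+q/H)=o(D^{-3})$ on $X$, and this also bounds its $p$-norm there. By Hölder's inequality, its $p$-norm on $K$ is at least $(1-o(1))H^{-\beta}$. Hence $X$ has probability $o(1)$.

Let $u$ be positive. Some walk $u,w,z,z,z$ has probability $\Omega(D^{-2}q^{-2})$, which is a lower bound for the $p$-norm on $X$. Split the mass on $K$ according to the position after three steps.

- Walks that are then in $K$ put mass at most $1/H$ on each node. This part has $p$-norm at most $H^{-\beta}$ on $K$.
- Walks that are then outside $K$ have total probability $O(q^2/D^2+q/H)=O(q^2/D^2)$. What they put on $K$ is spread evenly over $D$ nodes, so it has $p$-norm $O(q^2D^{-2-\beta})$.

Both norms are $o(D^{-2}q^{-2})$, since $C\beta>4$. Hence $X$ has probability $1-o(1)$.

*Conclusion.* In all cases $n\le q^{O(1)}$, and we choose $c$ so that $n^c\le\sqrt q$. For the explicit bound, let $B$ be the all-ones matrix and toggle a single edge at the otherwise isolated node $z$. Every node of $U$ alternates between positive and negative. So $\Omega(q)$ samples change per update in expectation.

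For the conditional bound, each vector $y$ takes at most $q$ updates and $q$ queries. Testing whether $s_u\in X$ gives $(By)_u$ with probability at least $0.9-o(1)$. A majority over $O(\log q)$ independent copies is correct for all $q^2$ entries with high probability. The total expected time after preprocessing is $O(q^{2.5}\log q)$. By Markov's inequality, this contradicts the conjecture. $\Box$

## 5 Related work

**Discrete node embeddings.** NetHash [2], NodeSketch [3] and LoNe Sampler [1] are designed for a static graph. SGSketch [12] and NodeSig [13] support updates by recomputing the sketches around the changed edge. In a graph of small diameter this can involve most of the nodes. Becchetti et al. [14] update sketches of 2-hop neighborhood *sets* lazily, for insertions only. Sets correspond to $p=0$, for which Theorem 4 rules out a fast fully dynamic sampler at depth 3.

**Dynamic random walks.** Rerouting stored walks goes back to Bahmani, Chowdhury and Goel [8], who analyzed randomly ordered edge arrivals. On undirected graphs, reversibility bounds the number of walks through every edge. Durfee et al. [15] use this for vertex sparsifiers, and Jayaram et al. [9] use it for PageRank. Our update step and inequality (5) follow this approach. Recent work treats further walk quantities on expanders [16] and adaptive adversaries [17]. None of these works coordinates the samples of different nodes.

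**Personalized PageRank.** Dynamic push methods [18], and the embeddings built on them [19], maintain a separate approximate vector for each tracked source. Approximating all rows in total variation in this way can take $\Omega(n^2)$ space. We maintain a column accurately only when one of its seeds has a small threshold. Estimating a column by walks from its target is a known use of reversibility [20].

**Coordinated sampling and splitting.** The threshold scheme comes from [4, 5, 6]. Searching outward from randomly ranked targets is due to Cohen [21]. Requesting precision proportional to a uniform random threshold, at logarithmic expected cost, is the principle of precision sampling [22], which also underlies the sampler in [1]. Particle splitting is a classical Monte Carlo technique [23]. What is new here is that the threshold scheme can be realized by a forest with the same small expected load on every edge, and can therefore be maintained under arbitrary updates.

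## 6 Conclusions and future work

Coordinated neighborhood samples can be kept current for all nodes of a changing undirected graph, in polylogarithmic time per update at any polylogarithmic depth. Among all $L_p$ objectives for random walk probabilities and for walk counts, only $L_1$ sampling from the random walk allows this.

Our results are theoretical, and we have not optimized constants or run experiments. The guarantees assume oblivious updates, so they do not cover a system whose recommendations influence later edges.

We end with an open question. The update time lies between $\Omega(k)$ and $\tilde O(k^{3/2})$ for constant $\varepsilon$. Can it be reduced to $\tilde O(k)$, the time per edge that LoNe Sampler spends on a static graph?
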